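# The Variance of Unbiased Gradient Estimation for Distributionally Robust Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Squillante (2020, Theorem 5) state that their multi-level Monte Carlo gradient estimator for distributionally robust learning (DRL) has variance bounded independently of the dataset size. We show that this statement is false as printed, even for the $\chi^2$-divergence on data taking two values. We then give a short, self-contained proof of its conclusion, over the full stated ranges of the radius and the sampling parameter, under three conditions: the radius is not inflated on subsamples, the standardized losses are bounded, and the divergence is smooth with positive curvature at $1$. Counterexamples that satisfy all of the original hypotheses show that none of the three conditions can be deleted.

## 1 Introduction

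Stochastic gradient descent (SGD) is hard to apply to DRL because the gradient of a subsampled robust loss is biased. Ghosh and Squillante (2020), henceforth GS, remove this bias by randomizing the subsample size. Their estimator is easily seen to be unbiased and to have bounded expected cost. The substance of their analysis is their Theorem 5, which asserts a variance bound that does not grow with the dataset. That theorem cannot be proved as printed, because it is false. Our contributions are a corrected statement with an elementary proof, and a counterexample for each correction.

The setting is as follows. We are given data $\xi_1,\dots,\xi_N$, a parameter set $\Theta\subseteq\mathbb R^d$, and losses $l(\theta,\xi_n)$ differentiable in $\theta$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with its only zero at $1$. The goal is to minimize over $\Theta$ the robust loss

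$$
R(\theta)=\max\Big\{\sum_{n=1}^N p_n\,l(\theta,\xi_n)\ :\ p\ge0,\ \ \sum_n p_n=1,\ \ \frac1N\sum_n\phi(Np_n)\le\rho\Big\}.
$$

The analysis of GS (their Proposition 1 and Assumption 1) requires throughout that

$$
\rho<\bar\rho(N,\phi):=\Big(1-\frac1N\Big)\phi\Big(\frac N{N-1}\Big)+\frac{\phi(0)}N, \tag{1}
$$

and we work in the same range.

Multi-level Monte Carlo is due to Giles (2008), and its unbiased randomized form to McLeish (2011) and Rhee and Glynn (2015). Blanchet and Glynn (2015) compare a statistic on a sample with its average over the two halves, so that every sample mean cancels. We use this cancellation, as do GS. Blanchet, Glynn and Pei (2019) develop it for smooth functions of means and for stochastic programs, using higher moments and large deviation estimates for independent draws from a fixed law.

Levy, Carmon, Duchi and Sidford (2020) bound the second moment of such estimators for conditional value at risk and for the $\chi^2$ penalty. They also show that their mini-batch and multi-level bounds both fail in general for the $\chi^2$ constraint. In our counterexamples the multi-level variance diverges even though the mini-batch variance is as small as GS assume.

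For small $\rho$, the robust loss is known to be close to a mean plus a multiple of a standard deviation (Lam, 2016; Namkoong and Duchi, 2017; Duchi, Glynn and Namkoong, 2021). Gotoh, Kim and Lim (2020, Proposition 4.2) give the matching expansion of the worst-case weights for a fixed distribution. Our one lemma is a version of their expansion with a remainder that is uniform over subsamples. Its proof bounds the multipliers first and expands afterwards, a pattern familiar from empirical likelihood (Owen, 1990).

In this paper we exploit the fact that (1) forces $\rho=O(1/N)$. On a subsample of size $M$, the worst-case weights differ from uniform by order $\sqrt\rho$. It therefore suffices to know this difference to relative accuracy $M^{-1/2}$, and the variance formula for a sample mean provides that accuracy. The argument of GS uses two imported high-probability lemmas, a second-order expansion of a ratio of sample means, and a passage from objective values to gradients. Ours needs none of these. The proofs are collected in the appendix.

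## 2 DRL Algorithm

The algorithm of GS is the iteration $\theta_{t+1}=\theta_t-\gamma_tG(\theta_t)$, and we now recall the estimator $G$. Fix $\theta$, and write $z_n=l(\theta,\xi_n)$ and $g_n=\nabla_\theta l(\theta,\xi_n)$. For $S\subseteq[N]$ of size $M\ge1$, put

$$
\langle f\rangle_S=\frac1M\sum_{m\in S}f_m,\qquad \|f\|_S=\langle|f|^2\rangle_S^{1/2},
$$

where $|\cdot|$ is the Euclidean norm. In the variables $w_m=Mp_m$, the subsampled inner problem is

$$
\max_{w\ge0}\ \langle wz\rangle_S\quad\text{subject to}\quad\langle w\rangle_S=1,\quad\langle\phi(w)\rangle_S\le\rho_M. \tag{2}
$$

Here $\rho_N=\rho$. For smaller $M$, GS use the inflated radius

$$
\rho_M=\rho+\eta_M,\qquad \eta_M=c\Big(\frac1M-\frac1N\Big)^{(1-\delta)/2}, \tag{3}
$$

with fixed constants $c>0$ and $\delta\in(0,1)$.

Choose a maximizer $w$ of (2) for each $S$, and let $F(S)=\langle wg\rangle_S$. This is the subsampled gradient that GS denote by $\nabla\hat R_M(\theta)$. Like GS, we consider points $\theta$ at which $R$ is differentiable. At such a point $F([N])=\nabla R(\theta)$, because $R(\cdot)-\langle w\,l(\cdot,\xi)\rangle_{[N]}$ is nonnegative and vanishes at $\theta$.

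As in GS, let $N=2^K$ with $K\ge1$. Draw a level $\tau$ from the truncated geometric law

$$
\mathbb P(\tau=k)=q_k=\frac{(1-r)r^{k-1}}{1-r^K},\qquad k=1,\dots,K.
$$

(The main text of GS has $1-r^{K+1}$ in the denominator. We use the normalization that sums to one.) At level $k$, draw a uniform subset $S$ of size $2^k$ and split it at random into equal halves $S'$ and $S''$. Set

$$
\Delta_k=F(S)-\tfrac12\big(F(S')+F(S'')\big),\qquad G=g_J+\frac{\Delta_\tau}{q_\tau},
$$

where the index $J$ is uniform on $[N]$. We allow any dependence between $J$ and the other draws.

## 3 Theoretical Analysis

We begin with the two easy properties of $G$, both due to GS.

**Proposition 1.** *We have $\mathbb E\,G=\nabla R(\theta)$. If $r<1/2$ and a replication at level $k$ costs at most $C'k2^k$, then the expected cost is at most $2C'/(1-2r)^2$.*

For the variance, GS suppose that a uniform subset $S$ of each size $M$ satisfies

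$$
\mathbb E\,|F(S)-\mathbb EF(S)|^2\le C\Big(\frac1M-\frac1N\Big). \tag{4}
$$

Besides (1) and (4), they impose the following *regularity conditions*:

- $\Theta$ is compact and stays a fixed distance from the parameters at which all losses coincide.
- Each loss has a Lipschitz gradient and a finite minimum on $\Theta$.
- The divergence has strictly convex level sets, and $|\phi(s(1+\zeta))-\phi(s)|\le|\zeta|(\kappa_1\phi(s)+\kappa_2)$ for all $s$ and all small $\zeta$.

Their Theorem 5 asserts that $\mathbb E|G-\nabla R(\theta)|^2$ is then bounded independently of $N$ for each $r\in(1/4,1/2)$. We obtain this conclusion under the following assumption.

**Assumption 1.**

1. *The radius is not inflated: $\rho_M=\rho$ for all $M$.*
2. *The losses are not all equal, and $\max_n|z_n-\bar z|\le B\,\|z-\bar z\|_{[N]}$, where $\bar z=\langle z\rangle_{[N]}$.*
3. *The function $\phi$ is $C^3$ near $1$, and $\phi''(1)>0$.*

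Condition 1 simplifies the algorithm. Condition 2 is a quantitative form of the requirement that the losses not coincide. It holds whenever they lie in a fixed interval and their standard deviation is bounded below. Condition 3 holds for the $\chi^2$ and Kullback–Leibler divergences, the two examples in GS.

**Theorem 2.** *Suppose (1) and Assumption 1 hold, and let $V=\mathbb E|g_J-\mathbb Eg_J|^2$. There is a constant $C_0$, depending only on $\phi$ and $B$, such that*

$$
\mathbb E|\Delta_k|^2\le\frac{C_0V}{2^kN},\qquad k=1,\dots,K. \tag{5}
$$

*Consequently, for all $r\in[1/4,1/2]$,*

$$
\mathbb E\,|G-\nabla R(\theta)|^2\le(2+4C_0)\,V .
$$

*In particular, under (4) the variance is at most $(2+4C_0)C$, independently of $N$.*

Only the case $M=1$ of (4) is used, and the regularity conditions are not needed. If $B$ and $V$ are bounded over $\Theta$, the bound is uniform in $\theta$, as SGD convergence theorems require.

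The proof shows that on every subsample the optimal weights are close to one fixed affine function of the loss. Replacing the weights by this function turns $F(S)$ into a sample mean, which cancels in $\Delta_k$. The error of the replacement is of order $\sqrt{\rho/M}$, and this gives (5).

## 4 Counterexamples

We next show that each part of Assumption 1 is needed.

**Theorem 3.** *For each of the three conditions in Assumption 1, there is a sequence of problems indexed by $N=2^K$, with a fixed $\phi$ and with $|g_n|=1$, such that:*

- *the other two conditions, (1), (4) and the regularity conditions all hold, with constants independent of $N$;*
- *$\mathbb E|G-\nabla R(\theta)|^2\to\infty$ as $N\to\infty$, for every $r\in(0,1/2)$.*

*For condition 1 the radii are those of (3), with any fixed $c>0$ and $\delta\in(0,1)$. Hence Theorem 5 of GS is false as printed.*

The examples are summarized below.

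| Condition deleted | Divergence | Losses | Variance is at least of order |
|---|---|---|---|
| 1 | $\chi^2$ | half $+1$, half $-1$ | $(2r)^{-K}\sqrt N$ |
| 2 | $\chi^2$ | nearly constant, with one outlier | $(2r)^{-K}$ |
| 3 | strictly convex, flat at $1$, with kinks | half $+1$, half $-1$ | $(2r)^{-K}4^{-\sqrt K}$ |

The first example locates a gap in the original proof. That proof approximates each subsampled optimal value to within a multiple of $\eta_M$, and then omits this error from a mean-square bound of order $M^{-2}$. However, $\eta_M^2$ has order $M^{-(1-\delta)}$.

We do not claim that Assumption 1 is the weakest possible repair. Theorem 2 also says nothing about a fixed radius as $N\to\infty$. That regime appears in the experiments of GS but lies outside their hypothesis (1).

# Appendix

Section A proves the positive results, and Section B constructs the counterexamples. Both use the variance formula for sampling without replacement: if $\langle f\rangle_{[N]}=0$ and $S$ is uniform of size $M$, then

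$$
\mathbb E\langle f\rangle_S^2=\frac N{N-1}\Big(\frac1M-\frac1N\Big)\langle f^2\rangle_{[N]}\le\frac{\langle f^2\rangle_{[N]}}M. \tag{6}
$$

## A Algorithm and Analysis

### A.1 Proof of Proposition 1

Let $\mu_k=\mathbb EF(S)$ for a uniform $S$ of size $2^k$. Each half of $S$ is uniform, so $\mathbb E\Delta_k=\mu_k-\mu_{k-1}$. Hence $\mathbb EG=\mu_0+\sum_k\mathbb E\Delta_k=\mu_K=\nabla R(\theta)$. Since $q_k\le r^{k-1}$, the expected cost is at most $C'\sum_{k\ge1}k2^kr^{k-1}=2C'/(1-2r)^2$. ∎

### A.2 Proof of Theorem 2

The maximizers of (2) do not change if we divide $\phi$ and $\rho$ by $\phi''(1)$, or apply an increasing affine map to $z$. Subtracting a fixed vector from every $g_n$ changes neither $\Delta_k$ nor $G-\nabla R(\theta)$. We may therefore assume

$$
\phi''(1)=1,\qquad\langle z\rangle_{[N]}=0,\qquad\langle z^2\rangle_{[N]}=1,\qquad|z_n|\le B,\qquad\langle g\rangle_{[N]}=0 .
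$$

Then $B\ge1$ and $V=\|g\|_{[N]}^2$. Convexity gives $\phi(1+\frac1{N-1})\le\frac{\phi(2)}{N-1}$, so (1) implies

$$
N\rho\le A:=\phi(0)+\phi(2). \tag{7}
$$

In this subsection, implied constants depend only on $\phi$ and $B$.

We record two facts about a subgradient $y$ of $\phi$ at a point $s\ge0$. Choose $\beta\in(0,1)$ so that $\phi$ is $C^3$ with $\frac12\le\phi''\le2$ on a neighborhood of $[1-\beta,1+\beta]$. If $|s-1|\le\beta$, then $y=\phi'(s)$, $\frac12|s-1|\le|y|\le2|s-1|$, and $\phi(s)\ge(s-1)^2/4$. Otherwise, convexity gives $|y|\ge\beta/2$ and $\phi(s)\ge\beta^2/4$. Thus in all cases

$$
\min(y^2,1)=O(\phi(s)), \tag{8}
$$

and by Taylor's theorem

$$
s=1+y+O(y^2),\qquad\phi(s)=\tfrac12y^2+O(|y|^3)\qquad\text{whenever }|y|<\beta/2. \tag{9}
$$

**Lemma 4.** *Let $\varepsilon_S=|\langle z\rangle_S|+|\langle z^2-1\rangle_S|$. For every nonempty $S$ and every maximizer $w$ of (2),*

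$$
\big\|w-1-\sqrt{2\rho}\,z\big\|_S=O\big(\sqrt\rho\,\varepsilon_S+\rho\big).
$$

*Proof.* We drop the subscript $S$.

*A crude bound.* By (7), $\phi(w_m)\le M\rho\le A$. The interval $\{\phi\le A\}$ is compact, and $\phi(s)/(s-1)^2$ extends to a positive continuous function on it. Hence

$$
\|w-1\|=O(\sqrt\rho). \tag{10}
$$

This proves the lemma unless $\varepsilon\le\frac12$ and $0<\rho<\rho_0$, where $\rho_0=\rho_0(\phi,B)$ may be taken as small as we wish. Assume we are in that case. The subsample variance $\sigma^2=\langle z^2\rangle-\langle z\rangle^2$ then satisfies $|\sigma^2-1|\le\varepsilon\le\frac12$.

*The multipliers.* The point $w\equiv1$ is strictly feasible. By the Kuhn–Tucker theorem (Rockafellar, 1970, §28), there are $\alpha\ge0$ and $\lambda\in\mathbb R$ such that each $w_m$ maximizes $(z_m-\lambda)s-\alpha\phi(s)$ over $s\ge0$, and $\alpha(\rho-\langle\phi(w)\rangle)=0$.

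If $\alpha=0$, then $\lambda=\max_Sz=\langle wz\rangle$, and (10) gives

$$
\tfrac12\le\sigma^2\le\langle(\lambda-z)^2\rangle\le2B\langle\lambda-z\rangle=2B\langle(w-1)z\rangle=O(\sqrt\rho).
$$

This is impossible for small $\rho_0$. So $\alpha>0$, $\langle\phi(w)\rangle=\rho$, and $y_m=(z_m-\lambda)/\alpha$ is a subgradient of $\phi$ at $w_m$. We have

$$
y_m=\langle y\rangle+\frac{z_m-\langle z\rangle}\alpha,\qquad\|y\|^2=\langle y\rangle^2+\frac{\sigma^2}{\alpha^2}. \tag{11}
$$

It follows that $Y:=\max_S|y_m|\le(1+2B/\sigma)\|y\|\le4B\|y\|$. By (8),

$$
\min(Y^2,1)=\frac{Y^2}{\max(Y^2,1)}\le16B^2\,\big\langle\min(y^2,1)\big\rangle=O(\rho).
$$

For small $\rho_0$ we conclude that $Y=O(\sqrt\rho)$ and $Y<\beta/2$.

*The expansion.* By (9), the constraints $\langle w\rangle=1$ and $\langle\phi(w)\rangle=\rho$ become

$$
\langle y\rangle=O(\rho),\qquad \|y\|^2=2\rho+O(\rho^{3/2}).
$$

Then (11) gives $\sigma/\alpha=\sqrt{2\rho}+O(\rho)$. Therefore

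$$
w_m-1=y_m+O(\rho)=\sqrt{2\rho}\;\frac{z_m-\langle z\rangle}\sigma+O(\rho)=\sqrt{2\rho}\,z_m+O(\sqrt\rho\,\varepsilon+\rho).\qquad∎
$$

We now prove the theorem. Define

$$
e(S)=F(S)-\big\langle(1+\sqrt{2\rho}\,z)\,g\big\rangle_S .
$$

The subtracted term is a sample mean, so

$$
\Delta_k=e(S)-\tfrac12\big(e(S')+e(S'')\big). \tag{12}
$$

By Lemma 4 and the Cauchy–Schwarz inequality, $|e(S)|^2\le O(\rho\,\varepsilon_S^2+\rho^2)\,\|g\|_S^2$.

Let $S$ be uniform of size $M$. By (6), $\mathbb E\varepsilon_S^2=O(1/M)$. The same bound holds conditionally on $n\in S$. Indeed, whenever $n\notin S$, replace a uniformly chosen element of $S$ by $n$. This produces the conditional law and changes $\varepsilon_S$ by $O(1/M)$. Since $\mathbb P(n\in S)=M/N$, we obtain from (7)

$$
\mathbb E|e(S)|^2\le\frac1N\sum_{n=1}^N|g_n|^2\;O\Big(\rho\,\mathbb E[\varepsilon_S^2\mid n\in S]+\rho^2\Big)=O\Big(\frac V{MN}\Big).
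$$

Applying this to the three sets in (12) proves (5).

Finally, for $r\in[1/4,1/2]$ we have $q_k\ge(1-r)r^{k-1}\ge4^{-k}$. Since $G$ is unbiased,

$$
\mathbb E|G-\nabla R(\theta)|^2\le2V+2\sum_{k=1}^K\frac{\mathbb E|\Delta_k|^2}{q_k}\le2V+\frac{2C_0V}N\sum_{k=1}^K2^k\le(2+4C_0)V .
$$

The case $M=1$ of (4) gives $V\le C$. ∎

## B Counterexamples: Proof of Theorem 3

### B.1 Common setting

Let $N\ge4$, and let $x_1,\dots,x_N\in\{-1,1\}$ sum to zero. All three examples take

$$
l(\theta,\xi_n)=z_n+\theta x_n,\qquad\Theta=[-\tfrac14,\tfrac14],\qquad\theta=0,
$$

so that $g_n=x_n$. The losses are either $z_n=x_n$ or $z_n=bx_n+\mathbf 1_{\{n=1\}}$. In the first case they all coincide only at $\theta=-1$, and in the second case they never do. Being affine, they have Lipschitz gradients and finite minima on $\Theta$.

Each $\phi$ below is strictly convex, has one-sided slopes at most $2|s-1|$ in absolute value, and satisfies $\phi(s)\ge\frac12((s-1)^2-1)$. For $|\zeta|\le1$ this gives

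$$
|\phi(s(1+\zeta))-\phi(s)|\le2|\zeta|s(2s+1)\le|\zeta|(\kappa_1\phi(s)+\kappa_2)
$$

with absolute constants. Thus the regularity conditions hold. For $\phi(s)=(s-1)^2$ we have $\bar\rho=1/(N-1)$, so $\rho=1/N$ satisfies (1).

Since $|g_J-\nabla R(\theta)|\le2$ and $q_K\le r^{K-1}$, the triangle inequality in $L^2$ gives

$$
\big(\mathbb E|G-\nabla R(\theta)|^2\big)^{1/2}\ge\Big(\frac{\mathbb E\Delta_K^2}{q_K}\Big)^{1/2}-2\ge\Big(r(2r)^{-K}\,N\,\mathbb E\Delta_K^2\Big)^{1/2}-2 . \tag{13}
$$

In each example it remains to verify (4) and to bound $N\,\mathbb E\Delta_K^2$ from below. At level $K$, write $X=\langle x\rangle_{S'}=-\langle x\rangle_{S''}$. By (6), $\mathbb EX^2=1/(N-1)$.

**Two-valued losses.** Suppose $z=x$. Then condition 2 holds with $B=1$, and $F(S)$ is the optimal value of (2). Let $u=\langle x\rangle_S$, and assume first that $|u|<1$. By Jensen's inequality we may take the weights constant on each sign class. Write them as $1+h/(1+u)$ on the positive class and $1-h/(1-u)$ on the negative class. Then $F(S)=u+h_M(u)$, where $h_M(u)$ is the largest $h\in[0,1-u]$ such that

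$$
\frac{1+u}2\,\phi\Big(1+\frac h{1+u}\Big)+\frac{1-u}2\,\phi\Big(1-\frac h{1-u}\Big)\le\rho_M . \tag{14}
$$

The formula for $F(S)$ also holds at $u=\pm1$ if we set $h_M(\pm1)=0$.

The left side of (14) is a sum of perspectives of convex functions, so it is jointly convex in $(u,h)$. Hence $h_M$ is concave and nonnegative on $[-1,1]$, which implies

$$
|h_M(u)-h_M(0)|\le h_M(0)\,|u|\le|u|. \tag{15}
$$

So $|F(S)-h_M(0)|\le2|u|$, and (6) gives (4) with $C=8$, for any $\phi$ and any radii. Moreover,

$$
\Delta_K=h_N(0)-\tfrac12\big(h_{N/2}(X)+h_{N/2}(-X)\big). \tag{16}
$$

### B.2 An inflated radius

Take $z=x$, $\phi(s)=(s-1)^2$, $\rho=1/N$, and the radii (3). Then $h_M(0)=\min(1,\sqrt{\rho_M})$. For large $N$, (15) and (16) give

$$
-\mathbb E\Delta_K\ \ge\ \sqrt{\rho+cN^{-(1-\delta)/2}}-\sqrt\rho-\frac1{\sqrt{N-1}}\ \ge\ \frac{\sqrt c}2\,N^{-1/4}. \tag{17}
$$

Thus $N\,\mathbb E\Delta_K^2\ge c\sqrt N/4$, and (13) diverges.

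The failure is not caused by the small radius. For a fixed $\rho\in(0,1)$, the first inequality in (17) still holds, and it makes $N\,\mathbb E\Delta_K^2$ at least of order $N^\delta$.

### B.3 An outlying loss

Take $\phi(s)=(s-1)^2$, $\rho_M=\rho=1/N$, and $z_n=bx_n+\mathbf 1_{\{n=1\}}$, where $b\in(0,\frac12)$ is chosen below. The constraint $\|w-1\|_S^2\le1/N$ already implies $w\ge0$. By the Cauchy–Schwarz inequality,

$$
F(S)=\langle x\rangle_S+\frac{H(S)}{\sqrt N},\qquad H(S)=\frac{\langle(z-\langle z\rangle_S)\,x\rangle_S}{\|z-\langle z\rangle_S\|_S}\in[-1,1].
$$

If $z$ is constant on $S$, then so is $x$, and the formula holds with $H(S)=0$.

If $1\notin S$, then $H(S)=(1-\langle x\rangle_S^2)^{1/2}$. If $1\in S$ and $M\ge2$, then $H(S)\to(x_1-\langle x\rangle_S)/\sqrt{M-1}$ as $b\downarrow0$. There are finitely many such sets, so we can fix $b=b_N>0$ with $|H(S)|\le3/\sqrt{M-1}$ for all of them.

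We now verify (4). For $M\le N/2$ we have $\mathbb EH^2/N\le1/N\le1/M-1/N$. For $N/2<M<N$,

$$
\frac{\mathbb EH^2}N\le\frac1N\Big(\frac{N-M}N+\frac{18}N\Big)\le19\Big(\frac1M-\frac1N\Big).
$$

For $M=N$ the variance is zero. Together with (6), this gives (4) with $C=42$.

At level $K$, exactly one half omits the index $1$. Therefore

$$
\sqrt N\,\Delta_K=-\tfrac12\sqrt{1-X^2}+O(N^{-1/2}).
$$

Hence $N\,\mathbb E\Delta_K^2\to\frac14$, and (13) diverges.

### B.4 A flat divergence

Take $z=x$ and

$$
\phi(s)=\int_0^{|s-1|}v\,3^{-j(v)^2}\,dv,\qquad j(v)=\max\{0,\lfloor\log_2(1/v)\rfloor\}.
$$

The integrand is strictly increasing, is at most $v$, and equals $v$ for $v>\frac12$. So $\phi$ has the properties required in Section B.1.

Put $i=\lceil\sqrt K\,\rceil$, $\omega=2^{-i}$, and $\rho_M=\rho=\phi(1+\omega)$. Condition (1) holds because

$$
\rho\le\tfrac12\,3^{-i^2}\omega^2\le\frac1{8N}<\frac3{8N}\le\frac{\phi(0)}N .
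$$

By (14) and the symmetry of $\phi$ about $1$, we have $h_M(0)=\omega$.

The left derivative of $\phi$ at $1+\omega$ is $a=\omega3^{-i^2}$, and the right derivative is $\omega3^{-(i-1)^2}\ge3a$. Thus $\phi(1+v)\ge\rho+a'(v-\omega)$ for both $a'=a$ and $a'=3a$. For $0\le u<1$, apply this to (14), with slope $a$ in the first term and, by symmetry, slope $3a$ in the second. We obtain

$$
\big(h-\omega(1+u)\big)+3\big(h-\omega(1-u)\big)\le0 .
$$

For $u<0$, exchange the two slopes. Together these give $h_M(u)\le\omega(1-|u|/2)$, which also holds at $u=\pm1$.

By (16), $\Delta_K\ge\omega|X|/2$. Hence $N\,\mathbb E\Delta_K^2\ge\omega^2/4\ge4^{-\sqrt K-2}$. Since $(2r)^{-K}4^{-\sqrt K}\to\infty$ for $r<1/2$, the bound (13) diverges. This completes the proof of Theorem 3. ∎
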